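# Barren plateaus set the global effective dimension of deep circuits on a line

Claude

*Autonomous unpublished manuscript*

## Abstract

The global effective dimension, an average over parameter space, is the measure behind the best-known claim that quantum models have more capacity than classical networks. We determine it asymptotically for a standard hardware-efficient circuit on a line of $n$ qubits, with independent features and a mean-$Z$ readout. For polynomial depth $L\gg\log n$, the effective dimension per parameter at resolution $k$ is $(1+o(1))\,[1+\ln(1/T)/\ln k]$, where $T$ is the mean trace of the Fisher matrix. The measure thus reports the exponent of the barren plateau. At fixed $k$ it exceeds the parameter count by a factor of order $\min(L,n)$, and the usual estimate from sampled parameter points needs exponentially many points to see this. A better algorithm cannot repair the measure in general. For constant-depth circuits with unrestricted connectivity and no plateau, it is NP-hard to tell a value near zero per parameter from the value of a flat spectrum. For constant-depth circuits on a line without a plateau, any fixed accuracy per parameter is reached with a bounded number of points if the features are independent, while some fixed accuracy is NP-hard if they may be correlated.

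## Introduction

The capacity of a variational quantum model with $p$ angles is often reported as its effective dimension [1,2]. In its original, global form, this measure normalises the Fisher matrix by its mean trace and averages a determinant over all parameter values. Abbas et al. [1] found it higher for quantum models than for classical networks of equal size, and connected the underlying spectrum to resilience against barren plateaus. With unlimited data the measure tends to a rank, so it is read as a count of useful parameters.

Sulimov and Lehmann [3] recently showed that a rarely reported budget, the number of shots, can reverse such a comparison. They work mainly at a single parameter point. For the global form, their reference value comes from exact matrices at 100 random points. The number of points is a second budget, and it raises a prior question: what number do these experiments converge to?

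For a standard deep circuit the answer is not a count of parameters. Once the depth is a sufficiently large multiple of the number of qubits $n$, the global effective dimension at resolution $k$ is asymptotically
$$d\simeq p\left(1+\frac{n}{\log_2k}\right).$$

The reason lies in the normalisation. On a barren plateau the mean trace is exponentially small. We show that the same landscape contains a small region where almost all $p$ directions have large, linearly independent derivatives. Dividing by the mean trace magnifies each of those directions exponentially, and the determinant multiplies the magnifications. The product outweighs the small volume of the region.

This paper proves three things. First, on this circuit the effective dimension per parameter is set, with a sharp constant, by the exponent of the plateau (Theorem 1). Finite budgets of shots or points cap the reading near the logarithm of the budget. Second, removing the plateau or changing the normalisation does not make the average computable, since even a crude approximation is NP-hard at constant depth (Theorem 2). Third, on shallow circuits the usual estimate tracks a different quantity, and on a line with independent features a simple change repairs it (Theorem 3). Box 1 collects the terms.

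> **Box 1. Terms.**
>
> *Global effective dimension.* The average over parameter space in Eq. (1). The local form in Ref. [3] uses one point and that point's own trace.
>
> *Resolution.* The number $k=\gamma N/(2\pi\ln N)$ for $N$ data points and a constant $\gamma\le1$. We assume only $k>1$.
>
> *Barren plateau.* A mean trace $T$ smaller than every inverse polynomial in $n$. We call $\ln(1/T)$ its exponent.
>
> *Line circuit.* $L$ layers on $n$ qubits. Each layer applies $R_X$ to every qubit, then $R_Z$ to every qubit, then $R_{ZZ}$ to every neighbouring pair. Each gate has its own angle, so $p=(3n-1)L$.
>
> *Independent features.* Each input qubit is prepared in a pure state that depends on its own feature, and the features are independent. Random bits and the usual angle encodings are examples.

The closest work is of three kinds.

The first concerns Fisher-based capacity. It includes the local form of the measure, introduced partly because the global integral is costly [4], rank-based measures [5,6], PAC-Bayesian bounds [7] and finite-shot biases [3,8]. To our knowledge none of it determines the global value for a growing deep circuit, or its computational complexity.

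The second concerns barren plateaus [9,10]. They are known to coexist with narrow gorges [11] and with special points, such as identity initialisations and Clifford points [12,13]. Haferkamp et al. [14] bound the rank of a circuit's parameter map by choosing a Clifford point where generators become distinct Pauli strings, and we borrow that idea. Here it must reach all but a vanishing fraction of the angles, with quantitative singular values, and survive both the readout and the data encoding.

The third concerns hardness. Training is NP-hard [15], and sample means can miss averages dominated by rare events [16]. Theorems 2 and 3 apply standard tools of these areas to the capacity measure.

The practical consequence is that a reported global effective dimension should come with its number of parameter points and its unnormalised mean trace, as well as its shot count.

## Results

### What does the effective dimension of a deep circuit measure?

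The model output is $f=n^{-1}\sum_q\langle Z_q\rangle$, and each angle enters one Pauli rotation. The Fisher matrix is
$$F(\theta)=\mathbb E_x\big[\omega\,\nabla f\,\nabla f^{\mathsf T}\big].$$
We allow three weights:

- $\omega=1$, for regression with Gaussian noise;
- $\omega=1/(1-f^2)$, for the classifier with probabilities $(1\pm f)/2$;
- $\omega=4(f-y)^2$ with labels $y(x)=\pm1$, the squared-loss weight of Ref. [3].

With angles independent and uniform on the circle, the global effective dimension [1] is
$$d=\frac{2}{\ln k}\,\ln\mathbb E_\theta\sqrt{\det\!\Big(I+\frac{kp}{T}F(\theta)\Big)},\qquad T=\mathbb E_\theta\operatorname{tr}F(\theta).\tag{1}$$
If the trace does not depend on $\theta$, then $d\le p\ln(1+k)/\ln k$, with equality for a flat spectrum.

**Theorem 1 (the plateau law).** Take the line circuit with independent features, each Bloch vector having total variance at least a positive constant. Let $L$ be at most a fixed polynomial in $n$, put $\ell=\min(L,n)$, and let $\ell/\ln n\to\infty$. For each of the three weights, uniformly in $k>1$,
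$$\frac dp=\left(1+\frac{\ln(1/T)}{\ln k}\right)\left(1+O\Big(\sqrt{\tfrac{\ln n}{\ell}}\Big)\right),\qquad \ln(1/T)=\Theta(\ell).\tag{2}$$
There is a constant $C$ such that, for $L\ge Cn$, $\ln(1/T)=n\ln2+O(\ln n)$. In that range
$$\frac dp=(1+o(1))\left(1+\frac n{\log_2k}\right).\tag{3}$$

At fixed resolution, therefore, the measure ranks these circuits by how fast their gradients vanish. A circuit with twice the plateau exponent has asymptotically twice the reported capacity per parameter. The ratio $d/p$ stays bounded only if $k$, and with it the amount of data, is exponential in $\ell$.

The main step is a statement about the landscape (Lemma B, Methods). For any fixed $\varepsilon>0$ there is a point at which $(1-\varepsilon)p$ eigenvalues of $F$ are at least an inverse polynomial in $n$. This also carries the law beyond the line circuit.

**Corollary 1 (other circuits and readouts).** Keep the hypotheses of Theorem 1.

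(a) Suppose a circuit with $O(nL)$ angles becomes the line circuit when some of its angles are frozen. Then, with its own $p$ and $T$,
$$c\ln(k/T)-C\ln n\;\le\;\frac{d\ln k}{p}\;\le\;\ln(k/T)+C\ln n\tag{4}$$
for constants $c,C>0$. This covers brickworks of fixed CZ gates with general one-qubit rotations after each half-layer. Equation (4) also holds for the line circuit with angles uniform on a fixed interval $[-b,b]$, $0<b\le\pi$.

(b) If $L/n^2\to\infty$, then Eq. (3) holds for the first two weights when the readout is any non-identity Pauli string, such as a single $Z$ or the parity.

### What does an experiment with finite budgets read?

The usual estimate draws points $\theta_1,\dots,\theta_M$ and replaces both averages in Eq. (1) by sample means:
$$\hat d_M=\frac2{\ln k}\ln\frac1M\sum_{i=1}^M\sqrt{\det\!\Big(I+\frac{kp}{\hat T}F(\theta_i)\Big)},\qquad \hat T=\frac1M\sum_{i=1}^M\operatorname{tr}F(\theta_i).\tag{5}$$
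With $S$ shots per circuit, the standard parameter-shift estimate of the matrix has mean $F+D$, where $D$ is the covariance of the gradient noise [3]. Write $d_S$ for Eq. (1) evaluated on $F+D$.

**Corollary 2 (the budget caps the reading).**

(a) For every model and every choice of points with $\hat T>0$,
$$\hat d_M\le p\,\frac{\ln(1+kM)}{\ln k}.$$

(b) Under the hypotheses of Theorem 1, with $\omega=1$ and $\ln S/\ln n\to\infty$,
$$\frac{d_S}{p}=(1+o(1))\left(1+\frac{\ln\min(S,1/T)}{\ln k}\right).\tag{6}$$

By (a) and Theorem 1, at fixed $k$ the usual estimate needs $e^{\Omega(\ell)}$ points to reach any fixed fraction of the true value, even with exact gradients.

Part (b) shows that the shot bias can have the opposite sign to the one found in Ref. [3]. There, shot noise fills small eigenvalues and raises the measure. On a plateau it dominates the mean trace and lowers the global measure. The reading then grows with the logarithm of the shot count until the plateau is resolved.

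### Can a better algorithm decide the comparison?

One might hope to avoid the problem by using shallow circuits, by normalising each matrix by its own trace, or by sampling more cleverly. None of these is enough in general.

**Theorem 2 (hardness at constant depth).** Fix $k>1$ and one of the three weights. The following hold for constant-depth circuits with basis-state inputs, mean-$Z$ readout and $T=\Theta(1/n)$.

(a) Allow gates between any pair of qubits, and let the input bits be uniform. For every $\varepsilon>0$ there is a depth at which it is NP-hard to distinguish
$$d\le\varepsilon p\qquad\text{from}\qquad d\ge(1-\varepsilon)\,p\,\frac{\ln(1+k)}{\ln k}.$$
This remains true if $T$ in Eq. (1) is replaced by $\operatorname{tr}F(\theta)$.

(b) Let the circuit consist of disjoint blocks of constant size on a line, and let the inputs be an explicit list of $O(p)$ bit strings. For some $c>0$ and some block size and depth, approximating $d$ within $cp$ is NP-hard.

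The Fisher matrices used in the proof are easy to compute classically at any given point. The difficulty lies in the average alone. Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no efficient quantum procedure can compare every such model with a classical reference at, say, $d/p=1/2$, even when promised that the comparison is far from close.

### When can the average be computed?

Let
$$d_{\rm typ}=\frac{\mathbb E_\theta\ln\det(I+kpF/T)}{\ln k}$$
be the value at a typical point. Jensen's inequality gives $d_{\rm typ}\le d$.

Define the *windowed estimate* as follows. Cut the line into windows of $w$ qubits. Evaluate Eq. (5) on the principal submatrix of each window's angles, keeping the common factor $kp/\hat T$, and add the results.

**Theorem 3 (shallow circuits on a line).** Fix $k>1$. Consider nearest-neighbour circuits of bounded depth on a line, with product-state inputs, mean-$Z$ readout, $\omega=1$, $p=\Theta(n)$ and $T=\Theta(1/n)$. For large $n$, each of the following holds with probability at least $0.99$.

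(a) For any given $M$, $\;|\hat d_M-d_{\rm typ}|\le C\sqrt{p\ln 2M}$.

(b) If the features are independent and $0<\varepsilon<1/2$, the windowed estimate is within $\varepsilon p$ of $d$ for suitable $w=O(\varepsilon^{-1}\ln\varepsilon^{-1})$ and $M=e^{O(w)}$, independent of $n$.

So a subexponential number of points in Eq. (5) tells no more, to leading order, than one point.

The gap can reverse a comparison. Take $f=n^{-1}\sum_q\cos(\theta_q+x_q)$ with $x_q$ uniform on $\{0,\pi\}$. Its normalised matrix is $\operatorname{diag}(2\sin^2\theta_q)$, so
$$\frac dp=\frac{2\ln\mathbb E\sqrt{1+2k\sin^2\theta}}{\ln k},\qquad \frac{d_{\rm typ}}p=\frac{2\ln\big[(1+\sqrt{1+2k})/2\big]}{\ln k}.$$
At the resolution $k\approx173$ of Ref. [3], these are $0.96$ and $0.89$. Now let $x_q$ be uniform on the multiples of $\pi/2$, and let one angle in ten have no effect. This second model has $d/p=d_{\rm typ}/p\approx0.92$. For large $n$ and subexponential $M$, the usual estimate puts the two models in the wrong order.

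## Discussion

On the deep circuits studied here, the global effective dimension is governed by the mean trace that its definition was meant to remove. The same quantity, the mean squared gradient, controls the shot budget of Ref. [3]. The excess of $d/p$ over one is, to leading order, the base-$k$ logarithm of the ratio of readout variance to signal.

The large value is not a quantum advantage. The classical function $\prod_{j\le p}\cos(\theta_j+x_j)$, with independent uniform $x_j=\pm\pi/6$, also has a plateau, and its effective dimension is at least $(p^2\ln\frac54-O(p))/\ln k$ (Methods).

We therefore suggest reporting a sampled value as a sampled value, with $M$ and $\hat T$ beside it. For shallow circuits on a line with independent features, the windowed estimate gives the global one.

Several limits apply. The results are asymptotic and concern noiseless gates. We have not estimated their constants, and they do not show that a particular published value on a few qubits is inaccurate. Theorem 1 uses the expectation over independent features, not a small sample, and does not cover entangling feature maps such as that of Ref. [1]. The sharp constant is proved for the line circuit only. Theorem 2 is a worst-case statement. None of the results counts against the single-point measure of Ref. [3], which never exceeds $p\ln(1+k)/\ln k$.

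## Methods

### Notation and standard tools

The letters $c,C$ denote positive constants that depend only on the fixed constants of the statement being proved. We write $R_G(\theta)=e^{-i\theta G/2}$ and compare Pauli strings up to phase.

In each angle, $f$ has the form $\alpha+\beta\cos(\theta_j-\phi)$ with $|\alpha|+|\beta|\le1$. Hence $(\partial_jf)^2\le1-f^2$, and by parameter shift all second derivatives are bounded by 1. For all three weights it follows that $\operatorname{tr}F\le16p$, reading $0/0$ as $0$.

For positive semidefinite $p\times p$ matrices put $\Phi(X)=\ln\det(I+X)$. We use four elementary facts.

- **(F1)** Deleting row and column $j$ lowers $\Phi(X)$ by an amount in $[0,\ln(1+X_{jj})]$.
- **(F2)** $\Phi(X)\le\Phi(X+X')\le\Phi(X)+\Phi(X')$.
- **(F3)** If $\operatorname{rank}X\le r$, then $\Phi(X)\le r\ln(1+\operatorname{tr}X/r)$.
- **(F4)** $|\Phi(tX)-\Phi(X)|\le p|\ln t|$.

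Besides the inequalities of Hoeffding and McDiarmid, we use the following published results.

- **(R1)** Every $m$-qubit Clifford unitary has a nearest-neighbour circuit of depth $O(m)$ on a line [17]. It therefore takes $O(m)$ layers of the line circuit.
- **(R2)** On functions of non-identity Pauli strings, let $\Pi_e$ average over the 15 non-identity letter pairs on bond $e$, leaving the pair $II$ fixed. Then $\sum_e(1-\Pi_e)\succeq c$ on functions of zero sum, with $c$ independent of $n$. This is the second-moment spectral gap of Ref. [18], restricted to the span of the operators $P\otimes P$.
- **(R3)** If each of the orthogonal projections $\Pi_i$ commutes with all but $g$ of the others, and $\phi=\prod_i\Pi_i\psi$, then $\sum_i\|(1-\Pi_i)\phi\|^2\le g^2(\|\psi\|^2-\|\phi\|^2)$. This is the detectability lemma [19].
- **(R4)** For every $\eta>0$ there are $s,\Delta$ with the following property. For two-variable constraints on $s$-bit labels, with each variable in at most $\Delta$ constraints, it is NP-hard to distinguish satisfiable instances from those where at most a fraction $\eta$ of the constraints can be met [20].
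- **(R5)** For some $\eta_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from those where every colouring leaves at least a fraction $\eta_0$ of the edges monochromatic [21].

### Proof of Theorem 1

**Lemma A (two bounds).** Suppose $\operatorname{tr}F\le16p$ everywhere. Suppose also that, on a cube of half-side $\eta\le\pi$, the principal submatrix on an index set $J$ satisfies $F_J\succeq\lambda I$. Then
$$|J|\ln\frac{kp\lambda}{T}-2p\ln\frac\pi\eta\;\le\; d\ln k\;\le\; p\ln\frac{32kp}{T}.$$

*Proof.* By (F3), the determinant in Eq. (1) is at most $(1+16kp/T)^p$, and $16kp/T\ge1$. By (F1), it is at least $(kp\lambda/T)^{|J|}$ on the cube, which has measure $(\eta/\pi)^p$. ∎

**Lemma B (a well-conditioned point).** Let $m$ be an integer with $C\ln n\le m\le\ell/C$. There are a point $\theta^*$ and a set $J$ of angles with
$$|J|\ge p\Big(1-\frac{C\ln n}{m}-\frac{Cm}{\ell}\Big)$$
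such that $F_J(\theta)\succeq e^{-Cm}I$ whenever $\|\theta-\theta^*\|_\infty\le e^{-Cm}$.

*Proof.* Reserve two neighbouring qubits at one end. Cut the rest of the line into blocks of $m$ qubits by setting the couplings between blocks to zero. Fewer than $m$ qubits are left over, and they stay idle. Each block runs four stages: one-qubit rotations, a first Clifford unitary, a middle part, and a last Clifford unitary. By (R1) the middle part can have $L-O(m)$ layers. We choose the middle part first.

*Step 1: distinct generators.* In the middle part set all $R_X$ and $R_{ZZ}$ angles to $\pi/2$. Choose each $R_Z$ angle independently and uniformly from $\{0,\pi/2\}$. Represent the string $X^aZ^b$ by
$$(u,v)=(a,a+b)\in\mathbb F_2^m\times\mathbb F_2^m.$$
The $R_X$ gates send $(a,b)$ to $(a+b,b)$. The diagonal gates send $(a,b)$ to $(a,b+\Gamma a)$, where $\Gamma$ is the adjacency matrix of the path plus a diagonal of independent uniform bits. One layer therefore acts as
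$$(u,v)\mapsto(v,\;u+\Gamma v).\tag{7}$$

Say that $(u,v)$ has a right front at $r$ if $v_r=1$ and both vectors vanish to the right of $r$. Under Eq. (7) a right front at $r<m$ moves to $r+1$, whatever the random bits are. Left fronts are defined in the same way and move left.

Consider a cut between two middle layers. Differentiating in a diagonal angle just before the cut, or in an $R_X$ angle just after it, inserts that gate's generator at the cut. The generators $X_q$, $Z_q$ and $Z_qZ_{q+1}$ are represented by
$$(e_q,e_q),\qquad(0,e_q),\qquad(0,e_q+e_{q+1}).$$
Each has a left and a right front, at most one site apart.

Put $h=\lceil2\log_2p\rceil$. Let $J$ consist of these angles, over all blocks and cuts, whose generators lie within sites $h+1,\dots,m-h$ of their block. Counting gives the stated bound on $|J|$.

We compare two such generators in one block by moving the earlier one to the cut of the later. At the same cut they are distinct. If the cuts are between 1 and $h$ layers apart, the fronts of the moved string are at least two sites apart, so the strings are again distinct.

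For longer separations, let $r$ be the initial right front. Consider the $h$ diagonal bits met by this front, namely the bit at site $r+\tau-1$ in step $\tau=1,\dots,h$. Fix all other bits. We claim that the string after $h$ steps determines these $h$ bits.

Suppose two choices first differ in step $\tau$. Just after that step the two strings differ by $(0,e_{r+\tau-1})$, which has a left front. In a later step $\tau'$ the difference evolves by Eq. (7), plus a possible term at site $r+\tau'-1$. That site is to the right of the front. So the front keeps moving left, and ends at site $r+2\tau-1-h\ge1$. The difference is therefore non-zero, which proves the claim.

After $h$ steps, then, the moved string takes any given value with probability at most $2^{-h}$. Later layers are independent bijections and preserve this bound. There are fewer than $p^2\le2^h$ pairs, so some choice of the middle part makes all the generators distinct. Fix it, and let $P_j$ be the generator of angle $j$ moved to the start of the middle part.

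*Step 2: the readout sees them.* Choose the last Clifford unitary uniformly at random. For each qubit $q$ of the block, let $O_q$ be $Z_q$ moved back to the start of the middle part.

A given $P_j$ commutes with every $O_q$ with probability $(2^m-1)/(4^m-1)<2^{-m}$. For $q\ne q'$ the product $O_qO_{q'}$ is a uniform non-identity string. It therefore equals a given $P_jP_{j'}$ with probability at most $1/(4^m-1)$.

Since $m\ge C\ln n$, a union bound gives a choice in which every $P_j$ anticommutes with some $O_q$, and all the strings
$$W_{jq}=iP_jO_q\qquad(P_j,O_q\text{ anticommuting})$$
are distinct. None of them is the identity. At this point
$$\partial_jf=\frac1n\sum_q\pm\langle W_{jq}\rangle,\tag{8}$$
where the sum runs over the anticommuting $q$ and is not empty.

*Step 3: different supports.* Choose the first Clifford unitary uniformly at random and move the $W_{jq}$ back through it. Two distinct non-identity strings become a uniform such pair with the same commutation relation. Either class contains at least a quarter of all $16^m$ pairs.

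For two independent uniform strings, exactly one letter at a given site is the identity with probability $3/8$. By Hoeffding's inequality, the supports of our two strings differ on fewer than $m/4$ sites with probability at most $4e^{-m/32}$. The same bound holds for one string having weight below $m/4$.

There are at most $pm$ strings, so some choice avoids all these events. Strings from different blocks have disjoint supports. Hence any two of the strings, in the whole register, have supports that differ on at least $m/4$ sites.

*Step 4: the data see them.* Let each Bloch vector have total variance at least $9\nu$. Choose the initial rotation of each qubit to take its direction of largest variance to $(1,1,1)/\sqrt3$. Each Bloch component $z$ then has variance at least $\nu$. Since $|z|\le1$,
$$\mathbb Ez^2\ge\nu,\qquad(\mathbb Ez)^2\le(1-\nu)\,\mathbb Ez^2.$$

The function $g_W(x)=\langle W\rangle$ is a product of independent Bloch components. In $L^2$ of the input distribution, $\|g_W\|^2\ge\nu^m$. The normalised inner product of $g_W$ and $g_{W'}$ factors over sites. A site in exactly one of the two supports contributes at most $\sqrt{1-\nu}$ in absolute value, and any other site at most 1. Thus
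$$|\mathbb E\,g_Wg_{W'}|\le(1-\nu)^{m/8}\,\|g_W\|\,\|g_{W'}\|.$$

For $m\ge C\ln n$ we have $pm(1-\nu)^{m/8}\le\frac12$. By diagonal dominance, the Gram matrix of the $g_W$ is at least $\frac12\nu^mI$. Equation (8) now gives, for every unit vector $\xi$ supported on $J$,
$$\|\xi\cdot\nabla f(\theta^*)\|_{L^2}\ge\sigma,\qquad\sigma=\frac{\nu^{m/2}}{\sqrt2\,n}.\tag{9}$$

*Step 5: a neighbourhood, and the weights.* Let $\|\theta-\theta^*\|_\infty\le\eta=\sigma/(2p^{3/2})$. Each derivative changes by at most $p\eta$, so Eq. (9) holds with $\sigma/2$. This proves the lemma for the first two weights, which are at least 1.

For the third weight, let the two reserved qubits run a Clifford unitary that turns their readouts into $XX$ and $ZZ$. On a product state, $|\langle XX\rangle|+|\langle ZZ\rangle|\le1$. Hence $|f|\le1-1/n$ at $\theta^*$, and $|f|\le1-1/(2n)$ on the cube. There $\omega\ge n^{-2}$, a factor absorbed in $e^{-Cm}$. ∎

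**Lemma C (the plateau).** We have $\ln(1/T)=\Theta(\ell)$. If $L\ge Cn$, then $\ln(1/T)=n\ln2+O(\ln n)$.

*Proof.* Expectations are over $\theta$ and $x$. Averaging the one-qubit angles of the first layer gives the maximally mixed state, so $f$ has mean zero in $\theta$ for every $x$. By Parseval's identity, the mean trace $T_1$ for $\omega=1$ obeys
$$\mathbb Ef^2\le T_1\le p\,\mathbb Ef^2.$$

For the second weight, splitting at $|f|=1/2$ gives $T_1\le T\le\frac43T_1+4p\,\mathbb Ef^2$.

Adding $\pi$ to the last $R_X$ angle of qubit $q$ negates $f_q=\langle Z_q\rangle$ and fixes the other readouts. Doing this on all qubits negates $f$, which gives $4T_1\le T\le8T_1$ for the third weight. Doing it on one qubit gives $\mathbb Ef^2=n^{-2}\sum_q\mathbb Ef_q^2$. Up to polynomial factors it therefore suffices to estimate $\mathbb E_\theta f_q^2$ for a fixed pure product input.

The function $f_q^2$ has degree at most two in each angle, so we may average over multiples of $\pi/2$. Moving $Z_q$ backwards through the circuit is then a Markov chain on non-identity strings, as in Ref. [22]. A gate with generator $G$ fixes a string $P$ that commutes with $G$, and otherwise replaces it by $GP$ with probability $1/2$. Its transition matrix $\Pi_G$ is an orthogonal projection.

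The five generators on a bond connect all 15 non-identity letter pairs. The sum of their operators $1-\Pi_G$ is therefore at least $c(1-\Pi_e)$. Each $\Pi_G$ commutes with all but six others in its layer. By (R2) and (R3), one layer contracts functions of zero sum by a constant factor. The law $\pi_t$ after $t$ layers thus satisfies
$$\|\pi_t-\text{uniform}\|_2\le e^{-ct}.\tag{10}$$

A pure state has $\sum_{P\ne I}\langle P\rangle^2=2^n-1$. By the Cauchy–Schwarz inequality,
$$\Big|\mathbb E_\theta f_q^2-\frac1{2^n+1}\Big|\le2^{n/2}e^{-cL}.\tag{11}$$
This proves the claim for $L\ge Cn$.

For general $L$, the string stays within an interval of at most $3\ell$ sites. Stop the chain when only the one-qubit gates of the first layer remain. By Eq. (10) and double stochasticity, each string has probability at most $Ce^{-c\ell}$. The interval holds at most $(9e/\beta)^{\beta\ell}$ strings of weight at most $\beta\ell$. For a small constant $\beta$, the weight therefore exceeds $\beta\ell$ except with probability $e^{-\Omega(\ell)}$.

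The remaining gates randomise the non-identity letters independently, giving each of $X,Y,Z$ probability at most $1/2$. Each such site contributes a factor at most $1/2$ to the mean of $\langle P\rangle^2$. Hence $\mathbb E_\theta f_q^2\le e^{-\Omega(\ell)}$.

For the lower bound, stop with two layers remaining. Fixing at most eight angles per site of the support switches off the adjacent couplings and turns each letter to an axis whose Bloch component has square at least $1/3$. Hence $\mathbb E_\theta f_q^2\ge(3\cdot4^8)^{-3\ell}$. ∎

**Conclusion.** Put $H=\ln(k/T)$. Lemmas A and B give
$$\Big(1-\frac{C\ln n}m-\frac{Cm}\ell\Big)H-Cm\;\le\;\frac{d\ln k}p\;\le\;H+C\ln n.\tag{12}$$
Lemma C gives $H\ge c\ell$. Taking $m=\lceil\sqrt{\ell\ln n}\rceil$ proves Eq. (2), and Eq. (3) follows. ∎

### Proofs of the corollaries

**Corollary 1(a).** Apply Lemma B with $m$ a large constant times $\ln n$, so that $J$ contains at least half the angles of the line circuit. Step 5 applies equally to perturbations of the frozen angles. Lemma A then gives Eq. (4).

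For the CZ brickwork, the even and odd half-layers $U_e,U_o$ commute and square to the identity. For a layer $R$ of one-qubit gates,
$$U_oU_eU_o\,R\,U_e=U_eRU_e,\qquad U_o\,R\,U_eU_oU_e=U_oRU_o.$$
If $R$ applies $R_X$ to one end of each bond of the relevant parity, these are $R_{XZ}$ rotations. Frozen Hadamard gates turn them into $R_{ZZ}$. A bounded number of half-layers thus reproduces one layer of the line circuit.

For the interval $[-b,b]$, start from a line circuit of depth $cL$. Divide each sublayer at its point $\theta^*$ equally among $\lceil2\pi/b\rceil$ consecutive layers, setting the other angles to zero. All angles then lie in $[-b/2,b/2]$. Keep one representative of each angle in $J$.

**Corollary 1(b).** Reserve $\lceil\log_2n\rceil$ address qubits and give them the rotations of Step 4. After the blocks, swap block qubit $q$ with a fixed output qubit, controlled on address $q$. Then map $Z$ on the output qubit to the readout string by a Clifford unitary. With routing, this takes $O(n^2)=o(L)$ layers.

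The factor $1/n$ in Eq. (8) is replaced by the probability $\pi_q$ of selecting qubit $q$. It depends only on the address features, and
$$\mathbb E\pi_q\ge(\nu/4)^{\lceil\log_2n\rceil}=n^{-O(1)}.$$
Conditioning on those features in Step 4 gives Lemma B, with a further $o(p)$ angles lost. The comparison of $T$ with $\mathbb Ef^2$ for the first two weights, and Eq. (11), hold for any non-identity readout string. Equation (3) follows as before.

**Corollary 2.** Part (a) follows from $\operatorname{tr}F(\theta_i)\le M\hat T$ and (F3).

For (b), the matrix $D$ is diagonal with entries at most $1/(2S)$. Its mean trace is $p\bar V/(2S)$, where $\bar V$ is the mean single-shot variance of the readout. The sign flips in Lemma C give $\bar V=1/n-\mathbb Ef^2$, which lies in $[1/(2n),1/n]$.

Since $F+D\succeq F$ and $\operatorname{tr}(F+D)\le16p$, Eq. (12) holds for $d_S$ with
$$H=\ln\big(k\min(S,1/T)\big)+O(\ln n).$$
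Take $m=\lceil\sqrt{\min(\ell,\ln S)\ln n}\rceil$. ∎

**The product of cosines.** Here $T=p2^{-p}$ for $\omega=1$. Put $a_j=\mathbb E_x\cos^2(\theta_j+x_j)=\frac12+\frac14\cos2\theta_j$. The part of $\sin(\theta_j+x_j)$ orthogonal to $\cos(\theta_j+x_j)$ has squared norm $3/(16a_j)$. So $F$ is $\prod_ja_j$ times the sum of $\operatorname{diag}(3/(16a_j^2))$ and a positive semidefinite matrix. On the cube $|\theta_j|\le\pi/6$ this gives $F\succeq\frac13(5/8)^pI$. Lemma A gives the bound quoted in the Discussion.

### Proof of Theorem 2

In both constructions only designated *payload* qubits contribute to $f$. Every other qubit is silenced at the end by a CNOT from a fresh $|+\rangle$ qubit, after which both have $\langle Z\rangle=0$.

Adding $O(n)$ idle $|+\rangle$ qubits makes $|f|$ smaller than any chosen constant $\delta$. Each weight is then constant up to a factor $1\pm O(\delta)$. By (F2) and (F4), this changes $d\ln k$ by $O(\delta p)$. We may therefore take $\omega=1$. Write $G=n^2F$.

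**Part (a): the circuit.** Take an instance of (R4) with $N_c$ constraints. Represent each label by $s$ control qubits $R_X(\theta_u)|0\rangle$. There are $p_0\le2sN_c$ control angles, and they define a random assignment with independent bits. For each constraint $e$, compute a flag qubit that records whether $e$ is met. Let $a_e(\theta)$ be the probability that it is.

Give each constraint $K$ payload qubits with angles $\varphi_{ej}$. Give it also input phases $x_{e0},\dots,x_{eK}$, uniform on the multiples of $\pi/2$ and held in two bits each. Payload qubit $j$ receives $R_X(x_{ej})$ if the flag is set and $R_X(x_{e0})$ otherwise, followed by $R_X(\varphi_{ej})$. The depth depends only on $s,\Delta,K$. We have $p=KN_c+p_0$ and
$$nf=\sum_{e,j}\big[a_e\cos(\varphi_{ej}+x_{ej})+(1-a_e)\cos(\varphi_{ej}+x_{e0})\big].$$

The payload part of $G$ is block diagonal, with blocks
$$G_e=\tfrac12a_e^2I_K+\tfrac12(1-a_e)^2\big[\cos(\varphi_{ej}-\varphi_{ej'})\big]_{j,j'}.\tag{13}$$
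The second matrix has rank at most two. Including the control angles,
$$\operatorname{tr}G=\sum_e\Big[\frac K2\big(a_e^2+(1-a_e)^2\big)+\frac{\|\nabla a_e\|^2}{2}\Big(K+\Big|\sum_je^{i\varphi_{ej}}\Big|^2\Big)\Big].\tag{14}$$

The scores of the independent control bits are orthonormal and have mean zero. Bessel's inequality therefore gives $\|\nabla a_e\|^2\le a_e(1-a_e)$, and this extends to degenerate angles by continuity.

Equation (14) shows that $\operatorname{tr}G\ge KN_c/4$ everywhere. The last squared modulus has mean $K$, so $\mathbb E\operatorname{tr}G\le KN_c/2$. In particular $T=\Theta(1/n)$. Each control angle has a diagonal entry of at most $\Delta K^2$. Below, $o(1)$ refers to $K\to\infty$ at fixed $k,s,\Delta$.

**Satisfiable instances.** Keep every control angle within $1/K$ of the value $0$ or $\pi$ given by a satisfying assignment. This region has measure $(\pi K)^{-p_0}$. On it, $1-a_e\le s/(2K^2)$ and $\operatorname{tr}G\le N_c(K+s)/2$.

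Under either normalisation, Eq. (13) shows that the normalised payload matrix is at least $(1-o(1))I$ on this region. By (F1),
$$d\ln k\ge KN_c\ln\big(1+k-o(1)\big)-2p_0\ln(\pi K)=(1-o(1))\,p\ln(1+k).$$

**Unsatisfiable instances.** The sum $\sum_ea_e$ is the expected number of constraints met by a random assignment. It is therefore at most $\eta N_c$ at every $\theta$.

For $K\ge2s$, either normalised matrix is at most $8G$. Remove the control angles by (F1), and apply (F2) and (F3) to Eq. (13). At every point,
$$\Phi(8kG)\le4kK\eta N_c+2N_c\ln(1+4kK)+p_0\ln(1+8k\Delta K^2)\le(4k\eta+o(1))\,p.$$
The same bound holds for $d\ln k$. Choosing $\eta$ small and then $K$ large proves (a).

**Part (b).** Take a graph from (R5) with $N_c$ edges. Each vertex $u$ becomes a block with two control qubits, whose four values are mapped onto three colours. Let $a_u\in\mathbb R^3$ be the resulting distribution of colours.

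Introduce signs $z_{eoj}$ for every edge $e$, colour $o$ and $j\le K$. Assign them distinct columns of a Sylvester–Hadamard matrix, whose $O(KN_c)$ rows form the data set. Each sign is written into the blocks of both ends of $e$.

For each edge $e$ at $u$ and each $j$, block $u$ has a payload qubit. It copies the sign selected by the colour of $u$ and then undergoes its own $R_X(\varphi)$. Its readout is $\cos\varphi\sum_oa_{uo}z_{eoj}$. The blocks have constant size, so they run at constant depth on a line.

Distinct signs are orthogonal over the data. Each payload diagonal entry of $G$ has mean between $1/6$ and $1/2$, and each control entry is $O(K)$. Hence $\kappa=kp/\mathbb E\operatorname{tr}G$ lies between positive constants independent of $K$. It does not depend on the graph, since all blocks are alike.

The payload matrix splits into $2\times2$ blocks, one for each pair $(e,j)$. Averaging the square root of its determinant factor in Eq. (1) over the payload angles gives $\prod_{e=uv}\zeta(a_u,a_v)^K$, where
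$$\zeta(a,a')=\mathbb E\sqrt{(1+\kappa t\|a\|^2)(1+\kappa t'\|a'\|^2)-\kappa^2tt'(a\cdot a')^2}$$
and $t,t'$ are squared sines of independent uniform angles. By (F1), restoring the control angles changes the logarithm by $O(N_c\ln K)$.

Always $\zeta\le\zeta_*=(\mathbb E\sqrt{1+\kappa t})^2$, with equality for two different pure colours. If $a\cdot a'\ge1/9$, then $\zeta\le(1-c)\zeta_*$, with $c$ independent of $K$.

If the graph is 3-colourable, keep the control angles within $1/K$ of a proper colouring. This gives
$$\tfrac12d\ln k\ge KN_c\ln\zeta_*-O(N_c\ln K).$$
In the other case of (R5), give each vertex its most probable colour. At every $\theta$, at least $\eta_0N_c$ edges are then monochromatic, and each of them has $a_u\cdot a_v\ge1/9$. Hence
$$\tfrac12d\ln k\le KN_c\ln\zeta_*-c\eta_0KN_c+O(N_c\ln K).$$
For a large constant $K$, the two cases differ by $\Omega(p)$. ∎

### Proof of Theorem 3

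Put $X=kpF/T$ and $Y(\theta)=\Phi(X)$. Bounded light cones give $|\partial_jf|\le C/n$, so $X_{jj}\le C$. Changing one angle changes only a bounded number of derivatives. By (F1) it changes $Y$ by at most $C$. It also changes $\operatorname{tr}X$ by at most $C$.

McDiarmid's inequality gives $\hat T/T=1+O((pM)^{-1/2})$ with probability $0.995$. By (F4), using $\hat T$ in place of $T$ then changes either estimate by $O(\sqrt{p/M})$.

**Part (a).** McDiarmid's inequality and a union bound give
$$\max_i|Y(\theta_i)-\mathbb EY|\le C\sqrt{p\ln2M}$$
with probability $0.995$. The quantity $2\ln\big(M^{-1}\sum_ie^{Y(\theta_i)/2}\big)$ lies between the smallest and the largest $Y(\theta_i)$. This proves (a).

**Part (b).** Call an angle interior if its derivative depends only on features and angles in its own window. Each window has a bounded number of other angles. Let $Y_b$ be $\Phi$ of the submatrix of $X$ for window $b$, and let $Y_b^\circ$ be the same for its interior angles. By (F1), $|Y_b-Y_b^\circ|\le C$.

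Interior derivatives from different windows are independent functions of the input. On the interior angles, $X$ is therefore a block-diagonal covariance matrix plus a rank-one term from the means. Apply (F1) to the other angles. Apply (F2) and (F3) to the rank-one term, both in the whole matrix and in each window. Uniformly in $\theta$,
$$\Big|Y-\sum_bY_b^\circ\Big|\le C\,\frac nw\ln w.$$
The $Y_b^\circ$ depend on disjoint sets of angles and are independent. Hence
$$\Big|\,d\ln k-\sum_b2\ln\mathbb E\,e^{Y_b/2}\Big|\le C\,\frac nw\ln w.$$

Each $e^{Y_b/2}$ lies in $[1,e^{Cw}]$, and the logarithm is 1-Lipschitz on that range. With $M=\lceil e^{2Cw}\rceil$ points, the logarithm of each sample mean has expected absolute error at most 1. By Markov's inequality, the total sampling error is $O(n/w)$ with probability $0.995$. Taking $w$ a large multiple of $\varepsilon^{-1}\ln\varepsilon^{-1}$ proves (b). ∎
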